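\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\alg}{\textnormal{\textsc{TBS}}}
\newcommand{\pgws}{\textnormal{\textsc{PGWS}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\mh}{\widehat m}

\title{Bayesian Best-Arm Identification with Abstention:\\ The Exact Exponent and a Cube-Root Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian fixed-budget best-arm identification when the learner may abstain with probability at most $\alpha$. For Gaussian priors and rewards, Huang, Hou and Tan found the exponent of the optimal undetected error probability $\mathfrak E_T(\alpha)$ in the iterated limit $T\to\infty$, $\alpha\downarrow0$. We determine two terms of the expansion at every fixed $\alpha\in(0,1)$: for all $\varepsilon>0$,
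\[
-\log\mathfrak E_T(\alpha)=q_\alpha T+\beta_\alpha T^{1/3}+O(T^{1/4+\varepsilon}).
\]
The exponent $q_\alpha$ is the prior $\alpha$-quantile of the inverse characteristic time. The coefficient $\beta_\alpha$ is the average value of an explicit stochastic control problem. It is zero for two arms and strictly positive for three or more, because the learner can then steer the variance of its evidence by choosing between the leader and the challengers. We give an algorithm, \alg{}, that attains both terms, and we show that policies which closely track the optimal sampling proportions miss the second one. The first-order formula also holds for one-parameter exponential families and general priors.
\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Motivation}

In \emph{fixed-budget best-arm identification} (BAI), a learner distributes $T$ samples adaptively among $K$ arms and then names the arm it believes to be best. When the means are drawn from a continuous prior, near ties make the Bayes error probability decay only polynomially in $T$. \citet{HHT26a} showed that the decay becomes exponential if the learner may declare the experiment inconclusive with probability $\alpha>0$. Their main theorem states that the optimal exponent is asymptotic to $\alpha^2/(8\kappa_\nu^2)$ as $\alpha\downarrow0$, where $\kappa_\nu$ is the prior density at zero of the gap between the two best arms.

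The limit $\alpha\downarrow0$ leaves only two arms in contention. At a fixed abstention level, all $K$ arms matter. This paper asks how small the undetected error probability can then be, and how an optimal policy should sample.

To first order, the answer involves the same sampling proportions as fixed-confidence BAI. At the next order a different effect appears. The learner wants to maximize the \emph{probability} that its final evidence clears a threshold. It should therefore seek variance when it is slightly behind and avoid variance when it is slightly ahead. Noise in the leader's samples moves all $K-1$ comparisons together. Noise in the challengers' samples is independent across comparisons, and it partly cancels once the allocation is rebalanced. Sampling the leader is thus a \emph{bold} move, and sampling the challengers is a \emph{timid} one. Heuristically, using $s$ samples in this way gains about $\sqrt s$ and costs about $s^2/T$, which suggests $s\asymp T^{2/3}$ and a net gain of order $T^{1/3}$. We prove that this is the true second-order term and identify its coefficient.

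\subsection{Problem Formulation and Complexity Parameters}\label{sec:model}

We use the model of \citet{HHT26a}. There are $K\ge2$ arms. The mean vector $\mu$ has the known prior $\mathcal N(\nu,\sigma_0^2I_K)$, whose density we denote by $f$. Given $\mu$, the rewards $Y_{i,s}\sim\mathcal N(\mu_i,1)$, $i\in[K]$, $s\ge1$, are independent. The best arm is $a^\star:=\arg\max_i\mu_i$. We write $\Phi$ for the standard normal distribution function.

\paragraph{Policies and Probability Laws.}
A policy $\pi\in\Pi_T$ makes $T$ pulls, each chosen from the past observations and an independent random seed. The $s$-th pull of arm $i$ returns $Y_{i,s}$. Let $N_i(T)$ be the final number of pulls of arm $i$, and let $\mathcal F_T$ be generated by the seed and the observations. The symbols $\PP$ and $\EE$ refer to the joint law of $\mu$, the rewards and the seed.

\paragraph{Terminal Decisions with Abstention.}
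The policy ends with an $\mathcal F_T$-measurable output $\hat a_T\in[K]\cup\{?\}$. Set
\[
\mathcal A_T(\pi):=\PP(\hat a_T={?}),\qquad
\mathcal E_T(\pi):=\PP\big(\hat a_T\notin\{a^\star,?\}\big),\qquad
\mathfrak E_T(\alpha):=\inf_{\pi\in\Pi_T:\ \mathcal A_T(\pi)\le\alpha}\mathcal E_T(\pi).
\]

\paragraph{First-Order Complexity.}
Let $m\in\RR^K$ have a unique largest coordinate $b$, the \emph{leader}. The other arms are the \emph{challengers}, and sums over $j$ run over them. With $\Delta_j:=m_b-m_j$ and $\psi(x,y):=xy/(x+y)$, $\psi(0,0):=0$, define
\begin{equation}\label{eq:C}
C(m):=\max_{w}\ \min_{j\ne b}\ \tfrac12\Delta_j^2\,\psi(w_b,w_j),
\end{equation}
where $w$ ranges over probability vectors on $[K]$. Put $C(m):=0$ when the largest coordinate is not unique. The quantity $1/C$ is the characteristic time of \citet{GK16}. The maximizer $w=w(m)$ is unique. For $\alpha\in(0,1)$, define $q_\alpha$ by
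\[
\PP\big(C(\mu)\le q_\alpha\big)=\alpha .
\]

\paragraph{Second-Order Complexity.}
With $C=C(m)$ and $w=w(m)$, define for arms $i$ and challengers $j$
\begin{equation}\label{eq:params}
p_i:=\frac{w_i^2}{w_b^2},\qquad
\ell_j:=w_j+p_jw_b,\qquad
g_j:=\frac{w_j^2\Delta_j}{w_b},\qquad
c_j:=\frac{Cw_j^2(w_b+w_j)}{w_b^4},
\end{equation}
and set
\[
\theta(m):=(\sigma_+,\sigma_-,c):=\Big(\sum_jg_j,\ \Big(\sum_jg_j^2\Big)^{1/2},\ \sum_jc_j\Big).
\]
These three numbers parametrize a one-player \emph{timid/bold game}. Its \emph{resolution} $L$ is a power of two, and we put
\[
\delta:=L^{-2},\qquad J:=2L^3 .
\]
The player starts at $x\in\RR$ and makes $J$ moves, observing the result of each. A bold move adds $\sigma_+\sqrt\delta\,Z$ to the position and a timid move adds $\sigma_-\sqrt\delta\,Z$, where $Z$ is a fresh standard normal variable. If $k$ of the moves are bold, the \emph{tilt} is $U:=k\delta-L\in[-L,L]$. The player wins if the final position is at least $cU^2$. The optimal winning probability is $v_L(x;\theta):=v^{0,0}(x)$, where
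\begin{equation}\label{eq:bellman}
v^{k,l}(x):=
\begin{cases}
\ind\{x\ge c(k\delta-L)^2\},&k+l=J,\\[2pt]
\max\big\{\EE\, v^{k+1,l}(x+\sigma_+\sqrt\delta Z),\ \EE\, v^{k,l+1}(x+\sigma_-\sqrt\delta Z)\big\},&k+l<J.
\end{cases}
\end{equation}
Define the \emph{gain} of the game and its limit by
\[
G_L(\theta):=\int_\RR\big(v_L(x;\theta)-\ind\{x\ge0\}\big)\,\dd x,\qquad G(\theta):=\lim_{L\to\infty}G_L(\theta).
\]
The second-order coefficient is the mean gain over the instances at the abstention boundary:
\begin{equation}\label{eq:beta}
\beta_\alpha:=\EE\big[G(\theta(\mu))\,\big|\,C(\mu)=q_\alpha\big],\qquad
\beta_{\alpha,L}:=\EE\big[G_L(\theta(\mu))\,\big|\,C(\mu)=q_\alpha\big].
\end{equation}
The conditional law here is $f\,\dd\varsigma/d_\alpha$, where $\varsigma$ is surface measure on $\mathcal L:=\{C=q_\alpha\}$ divided by $|\nabla C|$, and $d_\alpha:=\int_{\mathcal L}f\,\dd\varsigma$.

Appendix~\ref{app:params} shows that these objects are well defined, that $\beta_{\alpha,L}\uparrow\beta_\alpha$, and that
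\begin{equation}\label{eq:Gbounds}
3\left(\frac{(\sigma_+-\sigma_-)^4}{256\pi^2c}\right)^{1/3}\le G(\theta)\le\left(\frac{(\sigma_+^2-\sigma_-^2)^2}{2c}\right)^{1/3}.
\end{equation}
It also derives the consequence
\begin{equation}\label{eq:betabounds}
\beta_\alpha=0\quad\text{if }K=2,\qquad\qquad 0<\beta_\alpha\le q_\alpha^{1/3}\quad\text{if }K\ge3 .
\end{equation}

\subsection{Main Contributions and Results}

Our main result, Corollary~\ref{cor:main}, is that for every $K\ge2$, every $\alpha\in(0,1)$ and every $\varepsilon>0$,
\begin{equation}\label{eq:main}
\mathfrak E_T(\alpha)=\exp\big\{-q_\alpha T-\beta_\alpha T^{1/3}+O(T^{1/4+\varepsilon})\big\}.
\end{equation}
Since $q_\alpha\sim\alpha^2/(8\kappa_\nu^2)$ as $\alpha\downarrow0$ \citep[Section~2.2]{HHT26b}, the exponent of \citet{HHT26a} is the small-$\alpha$ limit of the first term.

The upper bound in \eqref{eq:main} is attained by \textsc{Timid/Bold Sampling} (\alg{}), which plays the game above near the end of the experiment. For the lower bound, we turn an arbitrary adaptive policy into a strategy for the same game.

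We then show that, for $K\ge3$, the usual allocation rules fall short of \eqref{eq:main}. The algorithm \pgws{} of \citet{HHT26a} has exponent strictly below $q_\alpha$ for every $\alpha$. A policy that closely tracks the optimal proportions $w(\mu)$ achieves at most $q_\alpha T+o(T^{1/3})$.

Finally, we show that $q_\alpha$ is the exact exponent for one-parameter exponential families under any prior with full support and no ties. The second-order term is established only for the Gaussian model.

\subsection{Related work}

\paragraph{Best-Arm Identification and Ranking and Selection.}
The max-min problem \eqref{eq:C} goes back to \citet{Chernoff59} and \citet{GJ04}. It governs the fixed-confidence sample complexity \citep{GK16} and the best almost-sure rate of posterior concentration \citep{Russo20}. The description of $w(m)$ in Lemma~\ref{lem:geometry} is known from these works.

\paragraph{Bayesian BAI with Abstention.}
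The closest work is \citet{HHT26a}. We take from it the formulation, the terminal statistic, the quantile calibration and the posterior certification bound. The same authors subsequently studied the expected sample size in the fixed-confidence setting \citep{HHT26b}. There they introduced the quantile $1/q_\alpha$ of the characteristic time and obtained first-order results at fixed $\alpha$ in terms of a trimmed mean. Our first-order term is the fixed-budget counterpart of that result, and on its own it follows from standard arguments (Appendix~\ref{app:general}). The principal contribution here is the second-order term, which to our knowledge has not appeared before.

\paragraph{Abstention and Reject-Option Decisions.}
Rejecting when the posterior error is large is the rule of \citet{Chow70}. \citet{KNM19} study fixed-horizon active testing of finitely many hypotheses with an inconclusive outcome.

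\paragraph{Second-Order Asymptotics in Information Theory and Probability.}
Three known ideas underlie \eqref{eq:main}. The absence of a $\sqrt T$ term parallels the zero dispersion of quasi-static fading channels \citep{YDKP14}, with $q_\alpha$ in the role of the outage capacity. Switching between high and low variance is the timid/bold coding of \citet{WSA20}, which builds on the controlled diffusion of \citet{McNamara83}. In their setting several inputs are first-order optimal, so switching is free and the gain has order $\sqrt T$. Here the optimal allocation is unique and switching has a quadratic cost. The resulting cube-root scale is that of Brownian motion with parabolic drift \citep{DS85,Groeneboom89,JLM10}.

\section{Algorithm and Error Analysis}

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/12)$, and write $q:=q_\alpha$. A power of two $L$ is \emph{admissible} for $T$ if $T^\gamma/4\le L\le T^\gamma$. We write $\tO(a)$ for a quantity whose absolute value is at most $A(\log T)^Aa$ for all $T\ge A$, where $A$ depends only on $K,\nu,\sigma_0,\alpha,\gamma$. In particular, all such bounds are uniform over policies and over admissible $L$.

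\subsection{The Algorithm \alg{}}\label{sec:alg}

Let $\lambda:=\sigma_0^{-2}$. After $k$ pulls, arm $i$ has posterior variance and mean
\[
V[k]:=\frac1{\lambda+k},\qquad M_i[k]:=V[k]\Big(\lambda\nu_i+\sum_{s\le k}Y_{i,s}\Big).
\]
An \emph{allocation} is a vector $N$ of nonnegative integers with sum $T$. Define
\[
\zeta_{ii'}(N):=\frac{M_i[N_i]-M_{i'}[N_{i'}]}{\sqrt{V[N_i]+V[N_{i'}]}},\qquad
R(N):=\frac12\Big(\max_i\min_{i'\ne i}\zeta_{ii'}(N)\Big)^2 .
\]
The maximum is nonnegative and is attained by the arm with the largest posterior mean. For any policy, $R_T:=R(N(T))$ is the terminal statistic of \citet{HHT26a}.

The algorithm uses an admissible $L$ and the quantities
\[
T_1:=\Big\lceil\frac{T}{\log^3T}\Big\rceil,\qquad
\rho:=\frac{T^{7/12}}L,\qquad
\mathcal B_r:=\{m:\|m-\nu\|_\infty\le r\sigma_0\log T\},\qquad
\mathcal D:=\mathcal B_4\cap\{C\ge q/2\}.
\]
It samples in three phases.

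\paragraph{Anchoring.}
Let $m^1:=(M_i[T_1])_{i}$ be a pilot estimate. The first phase brings the counts to
\begin{equation}\label{eq:N0}
N_i^0:=\big\lfloor Tw_i(m^1)-p_i(m^1)LT^{2/3}-\rho\big\rfloor\quad\text{if }m^1\in\mathcal D,\qquad N_i^0:=T_1\quad\text{otherwise}.
\end{equation}
Define the \emph{anchor}, its radial projection onto $\mathcal L$, and the rescaled \emph{lead} by
\[
\mh:=(M_i[N_i^0])_i,\qquad \bar m:=\mh\sqrt{q/C(\mh)},\qquad X:=T^{2/3}\big(C(\mh)-q\big).
\]
Note that $\mh\in\mathcal D$ implies $m^1\in\mathcal D$. In the next two phases, $b$, $\Delta_j$, $C$, $w$, $\sigma_\pm$, $c$ and the quantities in \eqref{eq:params} are evaluated at $\mh$.

\paragraph{Timid/Bold Play.}
Split the rewards of arm $i$ after the first $N_i^0$ into blocks of size $B_i:=\lfloor p_i\delta T^{2/3}\rfloor$. The standardized increment of block $k$ is
\[
Z_{i,k}:=\frac{M_i[N_i^0+kB_i]-M_i[N_i^0+(k-1)B_i]}{\sqrt{V[N_i^0+(k-1)B_i]-V[N_i^0+kB_i]}} .
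\]
The \emph{block game} is the timid/bold game with parameter $\theta(\bar m)$, realized as follows. The $k$-th bold move draws block $k$ of the leader and uses the noise $Z_{b,k}$. The $k$-th timid move draws block $k$ of every challenger and uses the noise $-\sum_jg_jZ_{j,k}/\sigma_-$. For $u$ in the grid $\mathcal U:=\delta\mathbb Z\cap[-L,L]$, set
\begin{gather*}
\xi_b(u):=\sqrt\delta\sum_{k=1}^{(L+u)/\delta}Z_{b,k},\qquad
\xi_j(u):=\sqrt\delta\sum_{k=1}^{(L-u)/\delta}Z_{j,k},\\
S_j(u):=g_j\big(\xi_b(u)-\xi_j(u)\big)-c_ju^2,\qquad S(u):=\sum_jS_j(u).
\end{gather*}
When the game ends with tilt $U$, all the values $S_j(U)$ have been observed.

\paragraph{Rebalancing.}
The last phase equalizes the evidence against the challengers by bringing the counts to
\begin{equation}\label{eq:final}
N_j:=\Big\lfloor Tw_j-p_jUT^{2/3}+\frac{T^{1/3}}C\big(\ell_jS(U)-S_j(U)\big)\Big\rfloor,\qquad N_b:=T-\sum_jN_j .
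\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Timid/Bold Sampling} ($\alg(\alpha)$)}\label{alg:tbs}
\begin{algorithmic}[1]
\Require Budget $T$, abstention level $\alpha$, the prior, and an admissible $L$.
\State Pull every arm $T_1$ times, and then bring the counts to $N^0$ in \eqref{eq:N0}.
\If{$\mh\in\mathcal D$}
\State Play the block game from the position $X-\beta_{\alpha,L}+1/L$, choosing the maximizing moves in \eqref{eq:bellman}.
\State Bring the counts to \eqref{eq:final}.
\EndIf
\State Spend any remaining budget on arm $1$.
\State Apply the terminal rule to $R_T$.
\end{algorithmic}
\end{algorithm}

If a sampling instruction in Algorithm~\ref{alg:tbs} cannot be carried out, the algorithm jumps to Line~6. The terminal rule is that of \citet{HHT26a}. Let $r_{T,\alpha}:=\inf\{r:\PP(R_T\le r)\ge\alpha\}$ under this sampling rule. The algorithm abstains if $R_T<r_{T,\alpha}$ and recommends the arm with the largest posterior mean if $R_T>r_{T,\alpha}$. At equality it randomizes between the two so that the abstention probability equals $\alpha$.

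\subsection{Upper Bound Analysis}

\begin{theorem}[Upper Bound for \alg{}]\label{thm:upper}
The policy $\alg(\alpha)$ satisfies $\mathcal A_T(\alg(\alpha))=\alpha$ and
\[
-\log\mathcal E_T(\alg(\alpha))\ge q_\alpha T+\beta_{\alpha,L}T^{1/3}-\tO(T^{1/3}/L).
\]
\end{theorem}

The proof rests on two lemmas. The first relates the posterior error to $R_T$. Its upper bound is the certification bound of \citet{HHT26a}.

\begin{lemma}[Posterior Error and the Terminal Statistic]\label{lem:posterior}
Under any policy, every arm $i$ satisfies $\PP(a^\star\ne i\mid\mathcal F_T)\ge\Phi(-\sqrt{2R_T})$. For the arm with the largest posterior mean, this probability is at most $(K-1)e^{-R_T}$.
\end{lemma}

\begin{proof}
The sampling probabilities cancel in Bayes' formula. Given $\mathcal F_T$, the means are therefore independent with laws $\mathcal N(M_i[N_i(T)],V[N_i(T)])$. Hence $\PP(\mu_{i'}>\mu_i\mid\mathcal F_T)=\Phi(-\zeta_{ii'}(N(T)))$. The probability of $\{a^\star\ne i\}$ lies between the maximum and the sum of these terms over $i'\ne i$. Finally, $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.
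\end{proof}

\begin{lemma}[Second-Order Bound on the Calibration Threshold]\label{lem:threshold}
Under $\alg(\alpha)$,
\[
r_{T,\alpha}\ge qT+\beta_{\alpha,L}T^{1/3}-\tO(T^{1/3}/L).
\]
\end{lemma}

Lemma~\ref{lem:threshold} is proved in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Exact calibration is possible because $\PP(R_T<r_{T,\alpha})\le\alpha\le\PP(R_T\le r_{T,\alpha})$. An arm is recommended only when $R_T\ge r_{T,\alpha}$, so Lemma~\ref{lem:posterior} gives $\mathcal E_T(\alg(\alpha))\le(K-1)e^{-r_{T,\alpha}}$. Now apply Lemma~\ref{lem:threshold}.
\end{proof}

\section{Lower Bounds}

We first give a converse for all policies, which matches Theorem~\ref{thm:upper}. We then give stronger converses for policies that follow prescribed proportions.

\subsection{Bayesian BAI with Abstention}

\begin{theorem}[Lower Bound for Bayesian BAI with Abstention]\label{thm:lower}
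For every admissible $L$,
\[
-\log\mathfrak E_T(\alpha)\le q_\alpha T+\beta_{\alpha,L}T^{1/3}+\tO(T^{1/3}/L).
\]
\end{theorem}

The key step is the next lemma, proved in Appendix~\ref{app:lower}. Near the abstention boundary, a policy can clear the threshold only if its final allocation is close to a line segment indexed by the tilt. The order in which it requests samples then defines a strategy for the block game.

\begin{lemma}[Limit on the Evidence of Any Policy]\label{lem:evidence}
There is a deterministic $\eta=\tO(1/L)$, $\eta\geq 0$, such that for all large $T$, all $\pi\in\Pi_T$ and all $|y|\le\beta_\alpha+1$,
\[
\PP\big(R_T\ge qT+yT^{1/3}\big)\le1-\alpha+d_\alpha T^{-2/3}(\beta_{\alpha,L}-y+\eta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal A_T(\pi)\le\alpha$ and $r>0$. With probability at least $\PP(R_T<r)-\alpha$, the policy recommends an arm although $R_T<r$. By Lemma~\ref{lem:posterior},
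\begin{equation}\label{eq:basic}
\mathcal E_T(\pi)\ge\big(\PP(R_T<r)-\alpha\big)\,\Phi(-\sqrt{2r}).
\end{equation}
Take $r=qT+(\beta_{\alpha,L}+\eta+1/L)T^{1/3}$. By Lemma~\ref{lem:evidence}, the first factor is at least $d_\alpha T^{-2/3}/L$. The second factor is $e^{-r+O(\log T)}$.
\end{proof}

\begin{corollary}[Tight Second-Order Asymptotics and Optimality of \alg{}]\label{cor:main}
For every $\alpha\in(0,1)$ and $\varepsilon>0$,
\[
-\log\mathfrak E_T(\alpha)=q_\alpha T+\beta_\alpha T^{1/3}+O(T^{1/4+\varepsilon}).
\]
The same expansion holds for $-\log\mathcal E_T(\alg(\alpha))$ whenever $\gamma>1/12-\varepsilon$. The coefficient $\beta_\alpha$ is positive if and only if $K\ge3$.
\end{corollary}

\begin{proof}
Let $L$ be a large power of two. Both $L$ and $2L$ are admissible for $T=\lceil(2L)^{1/\gamma}\rceil$. Theorem~\ref{thm:upper} at resolution $2L$ and Theorem~\ref{thm:lower} at resolution $L$ give $\beta_{\alpha,2L}-\beta_{\alpha,L}\le A(\log L)^A/L$ for a constant $A$. Summing over powers of two and using $\beta_{\alpha,L}\uparrow\beta_\alpha$ yields
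\[
0\le\beta_\alpha-\beta_{\alpha,L}=O\big((\log L)^A/L\big).
\]
Both theorems therefore hold with $\beta_\alpha$ in place of $\beta_{\alpha,L}$. Their remainder $\tO(T^{1/3-\gamma})$ is $O(T^{1/4+\varepsilon})$ when $\gamma>1/12-\varepsilon$. The last claim is \eqref{eq:betabounds}.
\end{proof}

\subsection{Policies That Track Prescribed Proportions}

\begin{theorem}[Suboptimality of Tracking]\label{thm:tracking}
Let $K\ge3$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] The algorithm $\pgws(\alpha)$ of \citet{HHT26a} satisfies $\limsup_{T\to\infty}-\frac1T\log\mathcal E_T(\pgws(\alpha))<q_\alpha$.
\item[(ii)] Let $\pi_T\in\Pi_T$ satisfy $\mathcal A_T(\pi_T)\le\alpha$. Suppose that, for some $\chi<2/3$,
\[
\PP\Big(\big|N_{a^\star}(T)-Tw_{a^\star}(\mu)\big|>T^\chi,\ C(\mu)\ge q_\alpha/4\Big)=o(T^{-2/3}).
\]
Then $-\log\mathcal E_T(\pi_T)\le q_\alpha T+o(T^{1/3})$.
\end{enumerate}
\end{theorem}

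The proof is in Appendix~\ref{app:tracking}. By part (ii), following the first-order optimal proportions accurately multiplies the error probability by at least $\exp\{(\beta_\alpha-o(1))T^{1/3}\}$ relative to the optimum.

\section{Extensions Beyond the Gaussian Model}\label{sec:general}

Suppose that the rewards come from a regular one-parameter exponential family. We replace each reward by its natural statistic and parametrize the family by the mean, which ranges over an open interval $\mathcal I$. An increasing reparametrization does not change the best arm, so this covers the reward models of \citet[Section~4]{HHT26a}. Let $D$ denote the Kullback--Leibler divergence. For $\mu$ with unique best arm $b$, set
\[
C(\mu):=\max_w\ \min_{j\ne b}\ \min_{z\in[\mu_j,\mu_b]}\big\{w_bD(\mu_b,z)+w_jD(\mu_j,z)\big\},
\]
and set $C(\mu):=0$ otherwise. For unit-variance Gaussian rewards this is \eqref{eq:C}.

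\begin{theorem}[Exact Exponent for General Distributions]\label{thm:general}
Let the prior be any probability measure on $\mathcal I^K$ with full support under which the best arm is almost surely unique. For every $\alpha\in(0,1)$,
\[
\lim_{T\to\infty}-\frac1T\log\mathfrak E_T(\alpha)=q_\alpha:=\inf\big\{r:\PP(C(\mu)\le r)\ge\alpha\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. Unlike the extension in \citet{HHT26a}, this result holds at fixed $\alpha$. It also needs no independence across arms, no prior density, and no quadratic growth of the divergence.

\section{Conclusion}

At every fixed abstention level, the optimal undetected error probability in the Gaussian model is $\exp\{-q_\alpha T-\beta_\alpha T^{1/3}+O(T^{1/4+\varepsilon})\}$. The first term is set by the hardest instances that the learner cannot afford to discard. The second measures the value of controlling the variance of the evidence on those instances, and it is present exactly when there are at least three arms.

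The gain $G$ is given by a convergent recursion and the bounds \eqref{eq:Gbounds}; we do not have a closed form. The constants in the remainder depend on $\alpha$, and \alg{} is designed for the asymptotic regime. The true order of the remainder and the second-order term for non-Gaussian rewards remain open.

\appendix
\section*{Appendix}

\section{Properties of the Complexity Parameters}\label{app:params}

\begin{lemma}[Geometry of the Allocation Problem]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(i)] The maximizer in \eqref{eq:C} is unique. It satisfies
\[
\tfrac12\Delta_j^2\psi(w_b,w_j)=C,\qquad
\ell_j=\frac{w_j^2\Delta_j^2}{2C},\qquad
\sum_jp_j=\sum_j\ell_j=1,
\]
as well as $1/K\le w_b\le1/2$ and $2C/\Delta_j^2\le w_j\le w_b$. For $t>0$, $C(tm)=t^2C(m)$ and $w(tm)=w(m)$.
\item[(ii)] We have $\sigma_-\le\sigma_+\le\sqrt{2C}$ and $c\ge2C$. Moreover, $\sigma_-<\sigma_+$ if and only if $K\ge3$.
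\item[(iii)] The function $\sqrt{2C}$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The functions $C$ and $w$ are smooth on $\{C>0\}$. On $\{C\ge q/4\}$, their first and second derivatives are bounded by a polynomial in $\|m\|$.
\item[(iv)] The quantile $q=q_\alpha>0$ exists and is unique. For measurable $F\ge0$,
\begin{equation}\label{eq:polar}
\int_{\RR^K}F(m)\,\dd m=\int_{\mathcal L}\int_0^\infty F\big(\omega\sqrt{t/q}\big)\,(t/q)^{K/2-1}\,\dd t\,\varsigma(\dd\omega).
\end{equation}
Furthermore, $\varsigma\{\|\omega\|\le r\}=O(r^K)$ and $0<d_\alpha<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\psi$ is homogeneous of degree one,
\[
\frac1{2C}=\min\Big\{\sum_in_i:\ n_i>0,\ \frac1{n_b}+\frac1{n_j}\le\Delta_j^2\text{ for all }j\ne b\Big\},
\]
and the optimizers correspond through $w=2Cn$. All constraints are tight at a minimizer. With $z=1/n_b$, it remains to minimize $1/z+\sum_j1/(\Delta_j^2-z)$ over $0<z<\min_j\Delta_j^2$. This function is strictly convex and tends to infinity at both ends. Its stationarity condition is $n_b^2=\sum_jn_j^2$, that is, $\sum_jp_j=1$. It follows that $w_j\le w_b\le\sum_jw_j$ and $\sum_j\ell_j=1$. Tightness reads $1/w_b+1/w_j=\Delta_j^2/(2C)$, which gives the formula for $\ell_j$ and the lower bound on $w_j$. The scaling is clear from \eqref{eq:C}.

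(ii) The numbers $\sigma_+$ and $\sigma_-$ are the $\ell^1$ and $\ell^2$ norms of a vector with $K-1$ positive entries. By (i), $g_j=\sqrt{2Cp_j\ell_j}$, so $\sigma_+\le\sqrt{2C}$ by the Cauchy--Schwarz inequality. Also $c\ge C\sum_jp_j/w_b\ge2C$.

(iii) We have $\sqrt{2C(m)}=\max_w\max_i\min_{i'\ne i}(m_i-m_{i'})\sqrt{\psi(w_i,w_{i'})}$ with $\psi(w_i,w_{i'})\le1/4$. This gives the Lipschitz bound. The function of $z$ in (i) has second derivative $2\sum_in_i^3>0$. By the implicit function theorem, $n$ is smooth in $m$, and its derivatives are polynomials in the $n_i$, the $\Delta_j$ and $1/\sum_in_i^3$. On $\{C\ge q/4\}$ we have $n_i\le2/q$ and $n_b\ge1/\min_j\Delta_j^2$. The claim follows from $C=1/(2\sum_in_i)$ and $w=2Cn$.

(iv) The function $C$ is continuous, homogeneous of degree two, and positive off a null set. Its level sets are therefore null, and the distribution function of $C(\mu)$ is continuous and strictly increasing on $[0,\infty)$. Euler's identity $\omega\cdot\nabla C(\omega)=2q$ shows that $\mathcal L$ is a smooth hypersurface. Dilation by $a=\sqrt{t/q}$ maps $\mathcal L$ onto $\{C=t\}$, multiplies surface measure by $a^{K-1}$, and multiplies $|\nabla C|$ by $a$. Thus \eqref{eq:polar} is the coarea formula. Applying it to the indicator of the ball of radius $r$ and keeping only $t\le q$ gives the growth bound. Since $f$ is a Gaussian density, $0<d_\alpha<\infty$.
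\end{proof}

\begin{lemma}[The Timid/Bold Game]\label{lem:game}
Let $\sigma_+\ge\sigma_->0$ and $c>0$. Then
\begin{equation}\label{eq:tail}
\big|v_L(x;\theta)-\ind\{x\ge0\}\big|\le\exp\big(-x^2/(4L\sigma_+^2)\big).
\end{equation}
Moreover, $0\le G_L\le G_{2L}$, and \eqref{eq:Gbounds} holds. Consequently $\beta_{\alpha,L}\uparrow\beta_\alpha$, and \eqref{eq:betabounds} holds.
\end{lemma}

\begin{proof}
For a function $v$, call $\int(v(x)-\ind\{x\ge0\})\,\dd x$ its gain. Let $W$ be an integrable random variable. By Fubini's theorem, replacing $v(x)$ with $\EE\,v(x+W)$ adds $\EE W$ to an absolutely convergent gain. In particular, $x\mapsto\PP(x+W\ge0)$ has gain $\EE W$.

\textbf{Step 1: Tails and the upper bound.}
Generate the moves from one Brownian motion $(W_t)$, with each move using the next unused time interval of length $\sigma_\pm^2\delta$. The final position is then $x+W_{t(U)}$, where
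\[
t(u):=L(\sigma_+^2+\sigma_-^2)+(\sigma_+^2-\sigma_-^2)u\in[0,2L\sigma_+^2].
\]
For $x<0$, winning requires $\max_{t\le2L\sigma_+^2}W_t\ge|x|$, and the reflection principle gives \eqref{eq:tail}. The fixed strategy with $U=0$ wins with probability
\begin{equation}\label{eq:v0}
v^0_L(x;\theta):=\Phi\big(x/\sqrt{t(0)}\big).
\end{equation}
This gives \eqref{eq:tail} for $x\ge0$. It also gives $G_L\ge0$, because $v_L^0$ has gain zero.

Under any strategy, winning implies $x+\max_{|u|\le L}(W_{t(u)}-cu^2)\ge0$. Since $W_{t(0)}$ is centered, Brownian scaling yields
\[
G_L\le\EE\max_{|u|\le L}\big(W_{t(u)}-W_{t(0)}-cu^2\big)\le\left(\frac{(\sigma_+^2-\sigma_-^2)^2}{2c}\right)^{1/3}\EE\max_{u\in\RR}\big(W'_u-u^2/2\big),
\]
where $W'$ is a two-sided Brownian motion. The last expectation equals $0.99619\ldots<1$ \citep[Eq.~(2.5)]{JLM10}.

\textbf{Step 2: Monotonicity.}
At resolution $2L$, first make $4L^3$ moves of each kind. Then copy an optimal strategy for resolution $L$, replacing each of its moves with four moves of the same kind. The tilts in the two games agree. Thus $v_{2L}(x)\ge\EE\,v_L(x+W)$ for a centered Gaussian $W$, and $G_{2L}\ge G_L$.

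\textbf{Step 3: The lower bound.}
Let $h>0$ be a dyadic rational and let $L$ be large. First make $(L-h)/\delta$ moves of each kind, which only adds centered noise. If the position is then below $ch^2$, make all remaining moves bold. Otherwise make them all timid. In both cases $U^2=h^2$, and the remaining noise has variance $2h\sigma_+^2$ or $2h\sigma_-^2$. Since $\int_{-\infty}^0\Phi(x/a)\,\dd x=a/\sqrt{2\pi}$, the gain is
\[
(\sigma_+-\sigma_-)\sqrt{h/\pi}-ch^2 .
\]
Its supremum over $h$ is the left side of \eqref{eq:Gbounds}.

The last two claims follow from monotone convergence, \eqref{eq:Gbounds} and Lemma~\ref{lem:geometry}(ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:threshold}}\label{app:upper}

In Appendices~\ref{app:upper}--\ref{app:tracking}, $T$ is large. A quantity is \emph{negligible} if it is $O(T^{-k})$ for every $k$. We write $a\ll a'$ if $a/a'=O(T^{-k})$ for some $k>0$. Since $0<\gamma<1/12$,
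\begin{equation}\label{eq:scales}
1\ll L,\qquad L^4\ll T^{1/3},\qquad J\ll L^2T^{1/3}\ll T^{1/2}\ll\rho\ll\delta T^{2/3}.
\end{equation}

\subsection{The Anchor and a Good Event}\label{app:anchor}

The objects $m^1$, $N^0$, $\mh$, $X$, $Z_{i,k}$ and $S_j(u)$ are functions of the reward table $(Y_{i,s})$. They are defined whichever policy is run, and we use them again for the lower bound. As in Section~\ref{sec:alg}, parameters written without an argument are evaluated at $\mh$.

Put $M_i[\infty]:=\mu_i$ and $V[\infty]:=0$. Under $\PP$, the processes $M_i[\cdot]$ are independent Gaussian martingales. They thus have independent increments, and $M_i[k']-M_i[k]$ has variance $V[k]-V[k']$ for $k<k'$. Define
\[
\mathcal G:=\Big\{\big|M_i[k']-M_i[k]\big|\le\sqrt{V[k]-V[k']}\,\log T\ \text{ for all $i$ and all $k<k'$ in }\{0,\dots,T,\infty\}\Big\}.
\]
By a union bound, $\PP(\mathcal G^c)$ is negligible.

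On $\mathcal D$, Lemma~\ref{lem:geometry} gives $1/w_i=O(\log^2T)$. Likewise $C,\Delta_j,w_i,p_i,\ell_j$ and their reciprocals are all $\tO(1)$ there. Hence $m^1\in\mathcal D$ implies $2T_1+\lambda\le N_i^0\le T/2$, and $\mh\in\mathcal D$ implies $B_i\ge1$.

Let $\mathcal F^0$ be generated by the seed, by $N^0$, and by the first $N_i^0$ rewards of each arm $i$. The vector $N^0$ depends only on the first $T_1$ rewards of each arm, and $N_i^0\ge T_1$. Therefore $\EE[\mu\mid\mathcal F^0]=\mh$. For the same reason, on $\{\mh\in\mathcal D\}$ the $Z_{i,k}$ are independent standard normal variables given $\mathcal F^0$. The block game is thus an exact copy of the timid/bold game.

On $\mathcal G$, the vectors $m^1$, $\mh$ and $\mu$ lie in $\mathcal B_1$ and within $\tO(T^{-1/2})$ of each other. Every allocation has $V[N_i]\ge1/(T+\lambda)$, so comparison with $\mu_i$ gives $|M_i[N_i]-\mh_i|=\tO(\sqrt{V[N_i]})$. Consequently, on $\mathcal G$,
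\begin{equation}\label{eq:crude}
\zeta_{ii'}(N)=\frac{\mh_i-\mh_{i'}}{\sqrt{V[N_i]+V[N_{i'}]}}+\tO(1)\qquad\text{for every allocation }N.
\end{equation}

Let $\mathcal G^*:=\mathcal G\cap\{\mh\in\mathcal D\}$. For $u\in\mathcal U$, let $n(u)$ be the vector of counts at the end of a block game with tilt $u$, so that $n_b(u)=N_b^0+B_b(L+u)/\delta$ and $n_j(u)=N_j^0+B_j(L-u)/\delta$. On $\mathcal G^*$, Lemma~\ref{lem:geometry}(iii) shows that $m^1$ and $\mh$ have the same leader and that their values of $w$ and $p$ differ by $\tO(T^{-1/2})$. Rounding contributes $O(J)$. Thus, on $\mathcal G^*$,
\begin{equation}\label{eq:counts}
n_b(u)=Tw_b+uT^{2/3}-\rho+\tO(T^{1/2}),\qquad n_j(u)=Tw_j-p_juT^{2/3}-\rho+\tO(T^{1/2}).
\end{equation}
On $\mathcal G^*$ we also have $|Z_{i,k}|\le\log T$ for $k\le J$. Since $J\sqrt\delta=2L^2$,
\begin{equation}\label{eq:Sbound}
|\xi_i(u)|,\ |S_j(u)|=\tO(L^2).
\end{equation}

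\subsection{Local Expansion of the Terminal Statistic}

We describe an allocation $N$ by the coordinates
\[
s:=N_b-Tw_b,\qquad e_j:=N_j-Tw_j+p_js .
\]
Because $\sum_jp_j=1$, they satisfy $\sum_je_j=0$. Put
\[
\tau_j:=M_b[N_b]-M_j[N_j]-\Delta_j,\qquad R_j(N):=\tfrac12(\Delta_j+\tau_j)^2\,\psi(N_b+\lambda,N_j+\lambda).
\]
If $b$ has the largest posterior mean at $N$, then $R(N)=\min_jR_j(N)$. The function $\psi$ is $1$-Lipschitz in each argument, so dropping $\lambda$ changes it by $O(1)$.

We use the algebraic identity $(1+r)^2\psi(x,y)=r^2x+y-(y-rx)^2/(x+y)$ with $r=w_j/w_b$. Here $r^2=p_j$, $r+r^2=\ell_j/w_b$ and $\frac12\Delta_j^2\ell_j=C(1+r)^2$. Substituting $x=N_b$ and $y=N_j$ gives the exact formula
\begin{equation}\label{eq:identity}
\tfrac12\Delta_j^2\,\psi(N_b,N_j)=TC+\frac C{\ell_j}(e_j-Q_j),\qquad Q_j:=\frac{(e_j-\ell_js/w_b)^2}{N_b+N_j}.
\end{equation}

\begin{lemma}[Local Expansion]\label{lem:expansion}
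On $\mathcal G^*$, let $u\in\mathcal U$, and let the allocation $N$ satisfy $|s-uT^{2/3}|\le2\delta T^{2/3}$ and $\max_j|e_j|\le T^{1/2}$. Then $R(N)=\min_jR_j(N)$, and for every challenger $j$,
\[
R_j(N)=TC+\frac{Ce_j+T^{1/3}S_j(u)}{\ell_j}+\tO(T^{1/3}/L).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The noise.}
Each of the first $J$ blocks of arm $i$ starts at a count $n=Tw_i+O(LT^{2/3})$. The variance of its increment is
\[
V[n]-V[n+B_i]=\frac{B_i}{(\lambda+n)(\lambda+n+B_i)}=\frac{\delta\,T^{-4/3}}{w_b^2}\big(1+\tO(LT^{-1/3})\big).
\]
Summing the increments of at most $J$ blocks gives
\[
M_i[n_i(u)]-\mh_i=\frac{T^{-2/3}}{w_b}\big(\xi_i(u)+\tO(L^3T^{-1/3})\big),
\]
and $L^3T^{-1/3}\le1/L$. By \eqref{eq:counts} and \eqref{eq:scales}, $|N_i-n_i(u)|=O(\delta T^{2/3})$. On $\mathcal G$ this yields $|M_i[N_i]-M_i[n_i(u)]|=\tO(\sqrt\delta\,T^{-2/3})$. Therefore
\begin{equation}\label{eq:tau}
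\tau_j=\frac{T^{-2/3}}{w_b}\big(\xi_b(u)-\xi_j(u)+\tO(1/L)\big).
\end{equation}
By \eqref{eq:Sbound}, $\tau_j=\tO(T^{-1/2})$. In particular, $b$ has the largest posterior mean at $N$.

\textbf{Step 2: The deterministic part.}
We have $\ell_js/w_b-e_j=T^{2/3}(\ell_ju/w_b+O(\delta))$ and $N_b+N_j=T(w_b+w_j)(1+O(LT^{-1/3}))$. Also $C\ell_j^2/(w_b^2(w_b+w_j))=c_j$. Hence
\[
CQ_j=T^{1/3}\big(c_ju^2+\tO(L\delta+L^3T^{-1/3})\big)=T^{1/3}\big(c_ju^2+\tO(1/L)\big).
\]
By \eqref{eq:identity},
\[
\tfrac12\Delta_j^2\,\psi(N_b+\lambda,N_j+\lambda)=TC+\frac{Ce_j-T^{1/3}c_ju^2}{\ell_j}+\tO(T^{1/3}/L),
\]
and the right side is $TC+\tO(T^{1/2})$.

\textbf{Step 3: The product.}
Multiplying the last display by $(1+\tau_j/\Delta_j)^2$ gives $R_j(N)$. This adds $2TC\tau_j/\Delta_j+\tO(1)$ to the right side. Now use \eqref{eq:tau} and $2C/(w_b\Delta_j)=g_j/\ell_j$.
\end{proof}

The block game uses the parameters of $\bar m$ rather than those of $\mh$. By the scaling in Lemma~\ref{lem:geometry}(i), a play that starts at $x$ is won exactly when $x+\bar S(U)\ge0$, where
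\[
\bar S(u):=\sqrt{q/C}\,\sum_jg_j\big(\xi_b(u)-\xi_j(u)\big)-(q/C)\,cu^2 .
\]

\begin{lemma}[Change of Parameters]\label{lem:swap}
On $\mathcal G^*$, let $u\in\mathcal U$ and $|y|\le\beta_\alpha+2$. If one of $X+S(u)$ and $X+\bar S(u)$ is at least $y$, then the other is at least $y-1/L$.
\end{lemma}

\begin{proof}
By \eqref{eq:Sbound}, both $S(u)$ and $\bar S(u)$ are $\tO(L^2)$, and their difference is $\tO(L^2)\,|X|\,T^{-2/3}$. If $|X|\le L^3$, the difference is at most $1/L$ by \eqref{eq:scales}. If $X>L^3$, both sums exceed $y$. If $X<-L^3$, both are below $y$.
\end{proof}

\subsection{Averaging over the Prior}

The next lemma converts the gain of a strategy into a probability. It also explains why there is no term of order $\sqrt T$.

\begin{lemma}[Averaging]\label{lem:average}
Let $v:\RR\times\mathcal L\to[0,1]$ be measurable with $|v(x,\omega)-\ind\{x\ge0\}|\le e^{-x^2/(8qL)}$. Put $I(\omega):=\int(v(x,\omega)-\ind\{x\ge0\})\,\dd x$. Uniformly over such $v$ and over $|y|\le\beta_\alpha+2$,
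\[
\EE\,v(X-y,\bar m)=1-\alpha+T^{-2/3}\int_{\mathcal L}\big(I(\omega)-y\big)f(\omega)\,\varsigma(\dd\omega)+\tO(T^{-3/4}).
\]
In particular,
\begin{equation}\label{eq:average}
\EE\,v_L\big(X-y;\theta(\bar m)\big)=1-\alpha+d_\alpha T^{-2/3}(\beta_{\alpha,L}-y)+\tO(T^{-3/4}).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The density of the anchor.}
Let $V_1:=V[T_1]$, and let $\varphi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$. The pilot $m^1$ has the density $f_1$ of $\mathcal N(\nu,(\sigma_0^2-V_1)I_K)$, and $\|f_1-f\|_\infty=\tO(1/T)$. Given $m^1=m'\in\mathcal D$, the anchor has law $\mathcal N(m',\Sigma(m'))$. Here $\Sigma(m')$ is diagonal with entries $V_1-V[N_i^0(m')]\in[V_1/2,V_1]$. If $m^1\notin\mathcal D$, then $\mh=m^1$. So $\mh$ has a density $\widehat f$, and for $m\in\mathcal D$,
\[
\widehat f(m)=\int_{\mathcal D}f_1(m')\,\varphi_{\Sigma(m')}(m-m')\,\dd m' .
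\]
Fix $m\in\mathcal B_3$ with $C(m)\ge3q/4$, and let $\mathcal Q:=\{m':\|m'-m\|_\infty\le\sqrt{V_1}\log T\}$. Since $\varphi_{\Sigma(m')}\le2^{K/2}\varphi_{V_1I_K}$, the part of the integral outside $\mathcal Q$ is negligible.

By Lemma~\ref{lem:geometry}(iii), $\mathcal Q\subset\mathcal D$, and $N_i^0(m')=N_i^0(m)+\tO(T^{1/2})$ on $\mathcal Q$. The entries of $\Sigma(m')$ and $\Sigma(m)$ therefore differ by $\tO(T^{-3/2})$, while they are at least $1/T$. Also $(m_i-m_i')^2/\Sigma_{ii}(m)\le2\log^2T$ on $\mathcal Q$. It follows that, on $\mathcal Q$,
\[
\varphi_{\Sigma(m')}(m-m')=\varphi_{\Sigma(m)}(m-m')\big(1+\tO(T^{-1/2})\big),\qquad f_1(m')=f(m)+\tO(T^{-1/2}).
\]
Integrating over $m'$ gives
\begin{equation}\label{eq:density}
\widehat f(m)=f(m)+\tO(T^{-1/2})\qquad\text{on }\mathcal B_3\cap\{C\ge3q/4\}.
\end{equation}

\textbf{Step 2: The probability of a nonnegative lead.}
Let $h:=T^{-1/4}$. Fix a smooth function $\Psi:\RR\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $F(m):=\Psi((C(m)-q)/h)$, which is smooth on $\RR^K$.

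The function $\ind\{C\ge q\}-F$ vanishes outside the strip $\{|C-q|\le h\}$. By \eqref{eq:polar}, the part of this strip in $\mathcal B_1$ has volume $\tO(h)$. By \eqref{eq:density}, the expectations of $\ind\{C\ge q\}-F$ at $\mh$ and at $\mu$ thus differ by $\tO(hT^{-1/2})$.

Next, because $\EE[\mu\mid\mathcal F^0]=\mh$,
\[
\EE F(\mu)-\EE F(\mh)=\EE\big[F(\mu)-F(\mh)-\nabla F(\mh)\cdot(\mu-\mh)\big].
\]
We have $\|\nabla F\|_\infty=O(1/h)$, so the contribution of $\mathcal G^c$ is negligible by the Cauchy--Schwarz inequality. On $\mathcal G$, the segment from $\mh$ to $\mu$ lies in $\mathcal B_1$ and has length $\tO(T^{-1/2})$. The Hessian of $F$ is $\tO(h^{-2})$ on $\mathcal B_1$, and it vanishes on the whole segment unless $|C(\mu)-q|\le2h$. The latter event has probability $\tO(h)$. The last display is therefore $\tO(1/(hT))$. Adding the two errors gives
\begin{equation}\label{eq:lead}
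\PP(X\ge0)=\PP(C(\mu)\ge q)+\tO(T^{-3/4})=1-\alpha+\tO(T^{-3/4}).
\end{equation}

\textbf{Step 3: The boundary layer.}
It remains to evaluate $\EE[v(X-y,\bar m)-\ind\{X\ge0\}]$. By the tail assumption, the event $\{|X|>L\}$ contributes negligibly. The event $\{|X|\le L,\ \bar m\notin\mathcal B_2\}$ implies $\mh\notin\mathcal B_1$, so its probability is negligible.

On the remaining event, apply \eqref{eq:polar} with $t=q+xT^{-2/3}$, $|x|\le L$ and $\omega\in\mathcal B_2$. Since $LT^{-2/3}\le T^{-1/2}$ and $f$ is Lipschitz, \eqref{eq:density} gives $\widehat f(\omega\sqrt{t/q})(t/q)^{K/2-1}=f(\omega)+\tO(T^{-1/2})$. Moreover $\varsigma(\mathcal L\cap\mathcal B_2)=\tO(1)$. The contribution of this event is thus
\[
T^{-2/3}\left\{\int_{\mathcal L\cap\mathcal B_2}\int_{-L}^L\big(v(x-y,\omega)-\ind\{x\ge0\}\big)\,\dd x\,f(\omega)\,\varsigma(\dd\omega)+\tO(LT^{-1/2})\right\}.
\]
By the tail assumption and Lemma~\ref{lem:geometry}(iv), extending the integrals to $\mathcal L$ and $\RR$ has negligible cost. The inner integral then equals $I(\omega)-y$. Together with \eqref{eq:lead}, this proves the first claim. The function $v_L$ satisfies the tail assumption by \eqref{eq:tail}, because $\sigma_+^2\le2q$ on $\mathcal L$. This gives \eqref{eq:average}.
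\end{proof}

\subsection{Lower Bound on the Calibration Threshold}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
\textbf{Step 1: Feasibility.}
If $m^1\in\mathcal D$, then $\sum_iN_i^0\le T-2LT^{2/3}-K\rho$, because $\sum_ip_i(m^1)=2$. Each move uses at most $\delta T^{2/3}$ pulls, and $J\delta=2L$. Hence Lines 1 and 3 can always be carried out when they are reached.

On $\mathcal G^*$, the allocation \eqref{eq:final} has
\[
s=UT^{2/3}+O(1),\qquad e_j=\frac{T^{1/3}}C\big(\ell_jS(U)-S_j(U)\big)+O(1),
\]
where we used $\sum_j\ell_j=1$. By \eqref{eq:Sbound} and \eqref{eq:scales}, $|e_j|\le T^{1/2}$. By \eqref{eq:counts}, $N_i-n_i(U)=\rho+\tO(T^{1/2})>0$ for every arm $i$. So Line~4 can be carried out on $\mathcal G^*$.

\textbf{Step 2: The statistic after a win.}
On $\mathcal G^*$, Lemma~\ref{lem:expansion} gives the same leading terms for every $R_j$. Since $TC=qT+XT^{1/3}$,
\[
R_T=qT+T^{1/3}\big(X+S(U)+\tO(1/L)\big).
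\]
Let $y:=\beta_{\alpha,L}-1/L$. The game is won when $X+\bar S(U)\ge y$. By Lemma~\ref{lem:swap}, a win on $\mathcal G^*$ implies $R_T\ge r$ for a deterministic $r=qT+\beta_{\alpha,L}T^{1/3}-\tO(T^{1/3}/L)$.

\textbf{Step 3: The probability of a win.}
On $\{\mh\in\mathcal D\}$, the conditional probability of a win given $\mathcal F^0$ is $v_L(X-y;\theta(\bar m))$. On $\mathcal G\cap\{\mh\notin\mathcal D\}$ we have $X\le-qT^{2/3}/2$, so this value of $v_L$ is negligible there. By \eqref{eq:average},
\[
\PP(R_T\ge r)\ge1-\alpha+d_\alpha T^{-2/3}/L-\tO(T^{-3/4})>1-\alpha,
\]
because $L\ll T^{1/12}$. Hence $r_{T,\alpha}\ge r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:evidence}}\label{app:lower}

We run an arbitrary policy $\pi$ on the reward table and keep the notation of Appendix~\ref{app:upper}. The policy itself need not compute the anchor.

\subsection{Localization of Successful Allocations}

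\begin{lemma}[Localization]\label{lem:local}
On $\mathcal G^*$, every allocation $N$ with $R(N)\ge TC-2LT^{1/3}$ satisfies $|s|\le\frac12LT^{2/3}$ and $\max_j|e_j|\le T^{1/2}$.
\end{lemma}

\begin{proof}
Since $C\ge q/2$, we have $R(N)\ge qT/4$. By \eqref{eq:crude}, $\zeta_{ib}(N)\le\tO(1)$ for $i\ne b$. The maximum in the definition of $R(N)$ is therefore attained at $b$, and $\zeta_{bj}(N)\ge\sqrt{qT/2}$ for all $j$. Using \eqref{eq:crude} again gives $V[N_i]=\tO(1/T)$ for every arm $i$.

Let $\Lambda:=\max_i|N_i-Tw_i|$, so that $\Lambda\le T$ and $|N_i-N_i^0|\le\Lambda+2LT^{2/3}$. We have $|V[N_i]-V[N_i^0]|=|N_i-N_i^0|\,V[N_i]V[N_i^0]$. On $\mathcal G$ it follows that $T|\tau_j|=\tO\big((\Lambda+LT^{2/3})^{1/2}\big)$. Moreover,
\[
R_j(N)=\tfrac12\Delta_j^2\,\psi(N_b,N_j)+\tO(1+T|\tau_j|).
\]
The hypothesis and \eqref{eq:identity} now give, for all $j$,
\[
e_j-Q_j\ge-H,\qquad\text{where }0\le H=\tO\big(LT^{1/3}+\sqrt\Lambda\big).
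\]
Since $Q_j\ge0$ and $\sum_je_j=0$, we obtain $|e_j|\le KH$, and then $Q_j\le(K+1)H$.

The definition of $Q_j$ gives $\ell_j|s|/w_b\le|e_j|+\sqrt{TQ_j}$. Because $H=\tO(T^{1/2})$,
\[
\Lambda\le|s|+\max_j|e_j|=\tO(\sqrt{TH})=\tO\big(\sqrt L\,T^{2/3}+T^{1/2}\Lambda^{1/4}\big).
\]
Solving for $\Lambda$ yields $\Lambda=\tO(\sqrt L\,T^{2/3})$, and hence $H=\tO(LT^{1/3})$. Both claims follow from \eqref{eq:scales}.
\end{proof}

\subsection{Reduction to the Timid/Bold Game}

Suppose that $\mh\in\mathcal D$, and consider the following player of the block game. The player is told $\mathcal F^0$, which includes the seed of $\pi$. It simulates $\pi$ from the first round and answers each request with rewards that have already been revealed. When $\pi$ requests a reward that has not been revealed, the player makes a move: a bold one if the request is for arm $b$, and a timid one otherwise. This move reveals the requested reward. Play stops after $J$ moves. If $\pi$ finishes earlier, the remaining moves are bold. Let $U_\pi$ be the resulting tilt.

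\begin{lemma}[Every Policy Induces a Strategy]\label{lem:simulation}
\leavevmode
\begin{enumerate}
\item[(i)] On $\{\mh\in\mathcal D\}$, every $\mathcal F^0$-measurable $x$ satisfies $\PP(x+\bar S(U_\pi)\ge0\mid\mathcal F^0)\le v_L(x;\theta(\bar m))$.
\item[(ii)] On $\mathcal G^*$, if the final allocation of $\pi$ satisfies the conclusion of Lemma~\ref{lem:local}, then $|s-U_\pi T^{2/3}|\le2\delta T^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each move is determined by $\mathcal F^0$ and the blocks revealed so far. The rewards in these blocks are functions of $\mathcal F^0$ and the corresponding increments of the $M_i[\cdot]$. By independence of increments, the noise of the next move is standard normal given all this information. By \eqref{eq:bellman}, the value $v^{k,l}$ at the current position is then a supermartingale. It starts at $v_L(x;\theta(\bar m))$ and ends at the indicator of a win.

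(ii) Let $N=N(T)$ and $u_0:=sT^{-2/3}$, so that $|u_0|\le L/2$. By \eqref{eq:counts} at $u=\mp L$,
\[
N_b-N_b^0=(L+u_0)T^{2/3}+O(\rho),\qquad N_j-N_j^0=p_j(L-u_0)T^{2/3}+O(\rho).
\]
These numbers are positive. Serving all requests of $\pi$ would take
\[
k^+:=\big\lceil(N_b-N_b^0)/B_b\big\rceil\text{ bold moves}\qquad\text{and}\qquad k^-:=\max_j\big\lceil(N_j-N_j^0)/B_j\big\rceil\text{ timid moves}.
\]
Recall that $B_i=p_i\delta T^{2/3}+O(1)$ and $\rho+J\ll\delta T^{2/3}$. The ratios inside the ceilings are therefore $(L+u_0)/\delta+o(1)$ and $(L-u_0)/\delta+o(1)$, respectively. Hence both $k^+$ and $J-k^-$ are within $2$ of $(L+u_0)/\delta$.

Let $k$ be the number of bold moves actually made. If $k^++k^-\le J$, then $k=J-k^-$. Otherwise every move is triggered by a request, so $k\le k^+$ and $J-k\le k^-$. In both cases $k$ lies between $k^+$ and $J-k^-$. Thus $|U_\pi-u_0|=|k\delta-L-u_0|\le2\delta$.
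\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
Let $E:=\{R_T\ge qT+yT^{1/3}\}$. By \eqref{eq:crude} and \eqref{eq:C}, on $\mathcal G$,
\[
\sqrt{2R_T}\le\sqrt{2(T+K\lambda)C(\mh)}+\tO(1).
\]
Hence $E\cap\mathcal G$ forces $C(\mh)\ge q/2$, that is, $E\cap\mathcal G\subset\mathcal G^*$.

Consider the event $E\cap\mathcal G^*\cap\{X\le L\}$. There $R_T\ge TC-(X-y)T^{1/3}\ge TC-2LT^{1/3}$. By Lemmas~\ref{lem:local} and~\ref{lem:simulation}(ii), Lemma~\ref{lem:expansion} applies with $u=U_\pi$. Using $\sum_j\ell_j=1$ and $\sum_je_j=0$, we obtain
\begin{equation}\label{eq:converse}
R_T\le\sum_j\ell_jR_j(N(T))=qT+T^{1/3}\big(X+S(U_\pi)+\tO(1/L)\big).
\end{equation}
By Lemma~\ref{lem:swap}, $X-y+\eta'+\bar S(U_\pi)\ge0$ on this event, for a deterministic $\eta'=\tO(1/L)$.

Write $\widehat v:=v_L(X-y+\eta';\theta(\bar m))$. Lemma~\ref{lem:simulation}(i) gives
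\[
\PP(E)\le\EE\big[\widehat v\,\ind\{X\le L\}\big]+\PP(X>L)+\PP(\mathcal G^c).
\]
On $\{X>L\}$, the quantity $1-\widehat v$ is negligible by \eqref{eq:tail}. So $\PP(E)\le\EE\,\widehat v$ up to a negligible term. The lemma follows from \eqref{eq:average}, since $T^{-3/4}\le T^{-2/3}/L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tracking}}\label{app:tracking}

\begin{proof}
(i) \citet[Appendix~B]{HHT26a} prove that, under \pgws{}, almost surely
\[
\frac{R_T}T\to C^\dagger(\mu):=\frac14\Big(\max_j\Delta_j^{-2}+\sum_j\Delta_j^{-2}\Big)^{-1},
\]
where the gaps are those of $\mu$. This limit is the objective in \eqref{eq:C} at a weight vector that gives the two best arms equal weight. For $K\ge3$, the relation $\sum_jp_j=1$ forces $w_j<w_b$ for every $j$. By uniqueness of the maximizer, $C^\dagger<C$ on $\{C>0\}$.

Both functions are continuous and homogeneous of degree two there, so $\{C^\dagger<q<C\}$ is a nonempty open set. Hence $\PP(C^\dagger(\mu)<q)>\alpha$, and $\PP(C^\dagger(\mu)<q')>\alpha$ for some $q'<q$. By Fatou's lemma, $\liminf_T\PP(R_T<q'T)>\alpha$. Now apply \eqref{eq:basic} with $r=q'T$.

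(ii) Choose $\gamma\in(0,1/12)$ with $2\gamma<2/3-\chi$, and fix $y\in(0,1)$. On $\mathcal G^*$ we have $a^\star=b$, $C(\mu)\ge q/4$ and $Tw_b(\mu)=Tw_b+\tO(T^{1/2})$. Thus $|s|\le2\delta T^{2/3}$ on $\mathcal G^*$, outside an event of probability $o(T^{-2/3})$.

Outside that event, we may take $u=0$ in place of $U_\pi$ in \eqref{eq:converse}. The proof of Lemma~\ref{lem:evidence} then gives
\[
\PP\big(R_T\ge qT+yT^{1/3}\big)\le\EE\,v_L^0\big(X-y+\eta';\theta(\bar m)\big)+o(T^{-2/3}),
\]
with $v_L^0$ as in \eqref{eq:v0}. This function satisfies the assumption of Lemma~\ref{lem:average} with $I\equiv0$. The right side is therefore $1-\alpha-(d_\alpha y+o(1))T^{-2/3}$. By \eqref{eq:basic}, $-\log\mathcal E_T(\pi_T)\le qT+yT^{1/3}+O(\log T)$. Since $y\in(0,1)$ is arbitrary, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $P$ be the prior, and let $\PP_\mu$ be the law of the experiment given $\mu$. The function $C$ is continuous on $\mathcal I^K$ and $P$-almost surely positive, so $q_\alpha>0$.

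\subsection{Upper Bound}

We truncate the Track-and-Stop algorithm of \citet{GK16}, using two of their results. Both hold for every $\mu$ with a unique best arm.
\begin{itemize}
\item Their tracking rule does not depend on the confidence level, and $N_i(t)/t\to w_i(\mu)>0$ almost surely, where $w(\mu)$ attains the maximum defining $C(\mu)$ (their Propositions~6 and~9). By the strong law and their Eq.~(7), the generalized likelihood ratio statistic $Z(t)$ then satisfies $Z(t)/t\to C(\mu)$ almost surely.
\item There is a constant $A=A(K)$ with the following property. If one recommends the empirical best arm at the first time $t$ with $Z(t)>\log(At^2/\delta')$, then a wrong recommendation has probability at most $\delta'$ (their Proposition~12).
\end{itemize}
Fix $0<r<q_\alpha$ and take $\delta'=e^{-rT}$. Output the recommendation if it is made by time $T$, and abstain otherwise. The undetected error probability is at most $e^{-rT}$. Abstention implies $Z(T)\le rT+\log(AT^2)$, so $\limsup_T\mathcal A_T\le P(C\le r)<\alpha$. Hence $\mathfrak E_T(\alpha)\le e^{-rT}$ for all large $T$.

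\subsection{Lower Bound}

Fix $r>q_\alpha$. We first note that $P(C<r)>\alpha$. This is clear if $P(C\le q_\alpha)>\alpha$. Otherwise $P(C\le q_\alpha)=\alpha\in(0,1)$. By continuity of $C$ and connectedness of $\mathcal I^K$, the open set $\{q_\alpha<C<r\}$ is then nonempty, so it has positive prior mass.

Suppose that, along a subsequence, there are policies with $\mathcal A_T\le\alpha$ and $\mathcal E_T\le e^{-rT}$. Fix $\mu$ with unique best arm $b$ and $C(\mu)<r$, and choose $r'\in(C(\mu),r)$. Let $I_0$ be an open interval with compact closure in $\mathcal I$ that contains all coordinates of $\mu$. For a probability vector $w$, define
\[
\mathcal O_w:=\Big\{\mu'\in I_0^K:\ \max_{j\ne b}\mu_j'>\mu_b',\ \ \sum_iw_iD(\mu_i,\mu_i')<r'\Big\}.
\]
This set is open, and it is nonempty by the definition of $C(\mu)$. The map $w\mapsto P(\mathcal O_w)$ is thus positive, and it is lower semicontinuous by Fatou's lemma. By compactness, $a_0:=\inf_wP(\mathcal O_w)>0$.

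Let $\vartheta(\cdot)$ be the natural parameter, and put $W_i:=\sum_{s\le N_i(T)}(Y_{i,s}-\mu_i)$. On $\mathcal F_T$,
\[
\log\frac{\dd\PP_\mu}{\dd\PP_{\mu'}}=\sum_iN_i(T)D(\mu_i,\mu_i')+\sum_i\big(\vartheta(\mu_i)-\vartheta(\mu_i')\big)W_i .
\]
By Kolmogorov's maximal inequality, the event $\{\max_i|W_i|\le T^{2/3}\}$ has $\PP_\mu$-probability $1-O(T^{-1/3})$, uniformly over policies. On this event, the log-likelihood ratio is at most $r'T+O(T^{2/3})$ for all $\mu'\in\mathcal O_{N(T)/T}$. Recommending $b$ is an error under every such $\mu'$. By Tonelli's theorem,
\[
e^{-rT}\ge\EE_\mu\bigg[\ind\{\hat a_T=b\}\int_{\mathcal O_{N(T)/T}}\frac{\dd\PP_{\mu'}}{\dd\PP_\mu}\,P(\dd\mu')\bigg]\ge a_0\,e^{-r'T-O(T^{2/3})}\big(\PP_\mu(\hat a_T=b)-O(T^{-1/3})\big).
\]
Hence $\PP_\mu(\hat a_T=b)\to0$ along the subsequence. By dominated convergence on $\{C<r\}$,
\[
\limsup\PP(\hat a_T=a^\star)\le P(C\ge r)<1-\alpha .
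\]
This contradicts $\PP(\hat a_T=a^\star)\ge1-\alpha-e^{-rT}$. Therefore $\mathfrak E_T(\alpha)\ge e^{-rT}$ for all large $T$. Letting $r\to q_\alpha$ in the two bounds proves the theorem. \qed

\end{document}
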